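# Treewidth and the gap needed to select the best factor combinations

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorial experiments are often run to find the best combinations of factor levels. We determine how far these must lie above the rest in order to be identified. We consider completely randomized, equally replicated, full or regular fractional designs with $N$ units and $K$ factors. The working model is correct and unaliased, has $s$ effects, and has an interaction graph of treewidth $t-1$. Outcomes have bounded fourth moments, and $N$ exceeds a fixed polynomial in $s$ and $t$.

We show that a gap of order $\sqrt{st/N}$ suffices, however many combinations are tied. For all $2\le t\le s$, this order is necessary for some strongly hereditary model with at most these parameters. The critical gap, multiplied by $\sqrt N$, has order $\sqrt{\log K}$ for main effects, $K^{1/2}$ for trees, $K^{3/4}$ for square grids, and $K^{3/2}$ for all two-factor interactions. These are the only worst-case rates for infinite minor-closed families of two-factor models. Thresholding the restricted least squares fit can require a gap larger by a factor of order $\sqrt K$.

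**Keywords:** design-based inference; heredity; minimax lower bound; ties; treewidth; winner's curse

## 1 Introduction

### 1.1 Motivation and our contribution

A factorial experiment compares exponentially many treatments, and a sparse working model lets them share information. With $s$ effects and $N$ units, the mean of any fixed treatment can be estimated with error of order $\sqrt{s/N}$. Finding the best treatments is harder, because the largest fitted value is biased upward.

The manuscript *Forward screening in factorial experiments* (henceforth FS) screens the effects, fits restricted least squares, and keeps all treatments whose fitted values are near the maximum. Its Theorem 3 justifies inference after this selection under two rate conditions:

- The gap below the best treatments exceeds $\sqrt{s/N}$ by a positive power of $N$.
- When all treatments compete, $N\gg4^K|\mathcal T_1|^2s$, where $\mathcal T_1$ is the set of best treatments.

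We ask how far these conditions can be weakened by any procedure. One might hope that a gap of order $\sqrt{s/N}$ is enough, whereas a union bound over the treatments suggests $\sqrt{sK/N}$. The answer depends on the pattern of interactions.

First, we give a procedure that replaces the power of $N$ by $\sqrt t$, where $t-1$ is the treewidth of the interaction graph. It needs only polynomially many units and allows any number of ties (Theorem 1).

Second, we prove a matching lower bound for all values of the model parameters (Theorem 2). The obstruction also affects inference: at a small constant multiple of this gap, a valid confidence interval for the best mean must be as long as the gap (Theorem 3).

Third, we find the critical gap for several standard models and for every infinite minor-closed family of two-factor models (Theorem 4 and Corollary 2). Within such a family, the gap $\sqrt{s/N}$ is always sufficient in order if and only if the treewidth is bounded.

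### 1.2 Literature review

Dasgupta et al. (2015) and Zhao and Ding (2022) developed design-based inference for factorial effects. FS, whose subject is also treated in Shi et al. (2025), added screening and selection of the best treatments. Our references to its results follow the manuscript's numbering. Andrews et al. (2024) studied inference on an empirical winner, and Wei et al. (2022) studied inference on the best policies.

A related line of work concerns best-arm identification in linear models. Soare et al. (2014) obtained bounds containing the logarithm of the number of arms. Katz-Samuels et al. (2020) replaced the union bound by a Gaussian width. The closest lower bound that we know is due to Chen et al. (2017), who showed that the logarithmic factor is necessary for specially constructed feasible sets. Here every combination is feasible, so a hard set must be produced by the interactions that the model allows. Recently, Wen et al. (2026) and Peng and Yang (2026) studied adaptive search over product spaces, and van Doornmalen et al. (2026) studied uniform estimation of Boolean polynomials. We know of no earlier matching bounds for the gap in terms of treewidth.

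Our proofs borrow several tools. The procedure combines nonserial dynamic programming (Bertelè and Brioschi, 1972), balanced decompositions (Bodlaender and Hagerup, 1998), and the use of fresh observations in each round of a noisy tournament (Feige et al., 1994). The lower bounds use the codes of Gallager (1963), the quadratic gate penalty of Rosenberg (1975), and planar crossovers (McColl, 1981). Encoding constraints in the ground states of a planar spin system is familiar from complexity theory (Barahona, 1982).

### 1.3 Notations

The letters $c$ and $C$ denote positive constants, which are absolute unless a dependence is indicated. We write $a\asymp b$ when $cb\le a\le Cb$. Factor levels are $z_k\in\{-1,1\}$, with binary versions $u_k=(1+z_k)/2$. For $\mathcal K\subset[K]$, let $g_{\mathcal K}(z)=\prod_{k\in\mathcal K}z_k$. The restriction of $z$ to a set $U$ of factors is $z_U$.

## 2 Factorial experiment setup

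Unit $i\in[N]$ has fixed potential outcomes $Y_i(z)$ for $z\in\mathcal T=\{-1,1\}^K$. Their averages are $\overline Y(z)$, and $\overline Y_{(1)}=\max_z\overline Y(z)$.

A *working model* $\mathbb M$ is a collection of $s\ge1$ nonempty subsets of $[K]$. Let $\mathcal V$ be the span of the constant function and the $g_{\mathcal K}$ with $\mathcal K\in\mathbb M$.

The *interaction graph* $G$ has as vertices the factors that appear in $\mathbb M$. Two factors are adjacent if they share an effect. We use two parameters of this graph.

- The number $m$ is the largest number of effects in one connected component.
- The *width* $t$ is the treewidth plus one. That is, $t$ is the least integer for which sets of at most $t$ vertices, called bags, can be placed on the nodes of a tree so that each edge lies in a bag and the bags containing each vertex form a nonempty subtree.

The *two-factor model* of a graph contains all its main effects and one interaction for each edge. It is strongly hereditary.

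**Condition 1** (Regular design). *The set $\mathcal D$ of arms is a coset of a subgroup of $\mathcal T$, possibly $\mathcal T$ itself. The constant function and the $g_{\mathcal K}$, $\mathcal K\in\mathbb M$, are orthogonal on $\mathcal D$. Each of the $Q=|\mathcal D|$ arms receives $r\ge1$ units by complete randomization, so $N=Qr$.*

We regard each arm as having $r$ slots, and the assignment as a uniform bijection between slots and units.

**Condition 2** (Correct model and bounded moments). *We have $\overline Y=\tau_\varnothing+\sum_{\mathcal K\in\mathbb M}\tau_{\mathcal K}g_{\mathcal K}$. The deviations $e_i(z)=Y_i(z)-\overline Y(z)$ satisfy $N^{-1}\sum_i e_i(z)^4\le1$ for every $z$.*

The constant $1$ only fixes the unit of measurement.

**Condition 3** (Gap). *For given $0\le\epsilon<\Delta$, every $z\in\mathcal T$ either belongs to*
$$\mathcal T_1=\{z:\overline Y(z)\ge\overline Y_{(1)}-\epsilon\}$$
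*or satisfies $\overline Y(z)\le\overline Y_{(1)}-\Delta$.*

The quantities $\epsilon$ and $\Delta$ correspond to $d_h$ and $d_h^\star$ in FS. The next condition is used only for upper bounds.

**Condition 4** (Sample size). $N\ge16(s+1)^2\max\{s+1,t^2\}$.

In a full factorial with effects of bounded order, Condition 4 holds for all large $K$, even with one unit per arm. It also follows from $N\gg4^Ks$.

Given the model and the design, the *critical gap* $\Delta^\star$ is the infimum of all $\Delta$ for which some procedure returns exactly $\mathcal T_1$, with probability at least $2/3$, on every population satisfying Conditions 2 and 3 with $\epsilon=0$. Procedures may be randomized and may use $\mathbb M$ and $\Delta$.

## 3 Motivation

Two examples show the main difficulties.

**Example 1** (A flat losing branch). Let the interaction graph be a star with center $1$, and let
$$\overline Y(z)=\Delta u_1\Big\{1-\sum_{k=2}^K(1-u_k)\Big\}.\tag{3.1}$$
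The all-ones treatment is the unique best one, with gap $\Delta$. When $u_1=0$, the other factors have no effect. Maximizing the fitted values on that branch adds up $K-1$ favorable errors.

**Proposition 1.** *Take any sequence of designs satisfying Condition 1 for the star model, with $K\to\infty$. Let $\Delta=(K-1)/(12\sqrt N)$. There are populations satisfying Condition 2 and (3.1) on which the best treatment fails to maximize the restricted least squares fit, with probability tending to one.*

Algorithm 2 of FS always keeps the fitted maximizer. It therefore fails here for every choice of thresholds, even after perfect screening. We will see that a gap of order $\sqrt{K/N}$ is enough for this model.

**Example 2** (Interactions as constraints). For binary variables, the quadratic
$$(u_1+\dots+u_6-2u_7-4u_8)^2\tag{3.2}$$
can vanish exactly when $u_1+\dots+u_6$ is even. In that case $u_7$ and $u_8$ are determined. Subtracting such penalties from the mean confines the competitive treatments to an error-correcting code. There are then exponentially many candidates, any two of which differ in many effects. The gap can be large although each effect says little about the winner.

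## 4 Selection along separators

### 4.1 Procedure

For a vertex set $U$, let $\partial U$ be the set of its neighbors outside $U$. Let $\mathbb M_U$ be the set of effects that meet $U$. Each of these effects is contained in $U\cup\partial U$.

We divide $G$ recursively into *regions*. The initial regions are its connected components. From each region $U$ we remove a nonempty set $X_U$. The components of the graph induced on $U\setminus X_U$ are the *children* of $U$.

**Lemma 1.** *The sets $X_U$ can be chosen so that $|X_U|\le2t$ and $|\partial U|\le4t$ for every region, and $|\mathbb M_{U'}|\le|\mathbb M_U|/2$ for every child $U'$ of $U$.*

The *level* of $U$ is $\ell(U)=\lfloor\log_2(m/|\mathbb M_U|)\rfloor$. It lies between $0$ and $\ell_{\max}=\lfloor\log_2m\rfloor$, and it increases strictly from parent to child. Each level gets its own batch of data.

**Lemma 2.** *Under Conditions 1 and 4, there are disjoint sets of slots $B_0,\dots,B_{\ell_{\max}}$, of total size at most $N/2$, such that*
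$$N_\ell:=|B_\ell|\ge\frac{N}{16(\ell+1)^2}.$$
*On each $B_\ell$, the constant function and the $g_{\mathcal K}$, $\mathcal K\in\mathbb M$, are orthogonal.*

Let $z^j$ and $Y^j$ be the treatment and observed outcome in slot $j$. Define
$$\widehat\tau^{(\ell)}_{\mathcal K}=N_\ell^{-1}\sum_{j\in B_\ell}g_{\mathcal K}(z^j)Y^j.$$

**Algorithm 1: Selection along separators**

*Input:* the data, the model $\mathbb M$, and a threshold $\eta$.

Visit the regions in decreasing order of level. For each region $U$ and each $b\in\{-1,1\}^{\partial U}$:

1. For each $x\in\{-1,1\}^{X_U}$, extend $x$ to a setting $y(x)$ of $U$. On each child $U'$, use the representative stored for the boundary setting $(b,x)_{\partial U'}$.
2. Give $x$ the score $\sum_{\mathcal K\in\mathbb M_U}\widehat\tau^{(\ell(U))}_{\mathcal K}\,g_{\mathcal K}(b,y(x))$.
3. Store a highest-scoring $y(x)$ as the representative of $(U,b)$.
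4. Let $A(U,b)$ contain every $x$ whose score is within $\eta$ of the highest.

*Output:* $\widehat{\mathcal T}_1=\{z:z_{X_U}\in A(U,z_{\partial U})\text{ for every region }U\}$.

Condition 3 gives no separation among the treatments in a losing branch, so the algorithm may optimize such a branch badly. This does no harm, because the representative is evaluated on fresh data and still loses. In branches that contain a best treatment, the gap makes every decision exactly correct. Errors therefore do not accumulate across regions.

### 4.2 Consistency and inference

**Theorem 1** (Exact recovery). *Assume Conditions 1–4. For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Put*
$$\rho=C_\alpha\sqrt{\frac{m\{t+\log(s/m)\}}{N}}.$$
*If $\epsilon+\rho\le\eta<\Delta-\epsilon-\rho$, then $\mathbb P(\widehat{\mathcal T}_1=\mathcal T_1)\ge1-\alpha$. In particular,*
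$$\Delta^\star\le C\sqrt{\frac{m\{t+\log(s/m)\}}N}\le C\sqrt{\frac{2st}N}.\tag{4.1}$$

The theorem assumes neither heredity nor a bound on $|\mathcal T_1|$. If the algorithm is run with a screened model $\widehat{\mathbb M}$, its failure probability increases by at most $\mathbb P(\widehat{\mathbb M}\ne\mathbb M)$.

As in FS, let $\widehat Y_{(1)}$ be the average over $\widehat{\mathcal T}_1$ of the restricted least squares fit computed from all the data.

**Corollary 1.** *Under the assumptions of Theorem 1, with probability at least $1-2\alpha$,*
$$|\widehat Y_{(1)}-\overline Y_{(1)}|\le\epsilon+\sqrt{2(s+1)/(\alpha N)}.$$

## 5 Lower bounds

### 5.1 Selection and inference below the critical gap

The hard populations in this section have no ties.

**Theorem 2** (Sharpness). *For all integers $2\le t\le m\le s$, there is a two-factor model with at most $s$ effects, at most $m$ effects per component, and width at most $t$, for which the following holds. Under any design satisfying Condition 1, every procedure fails to identify the best treatment with probability at least $0.4$ on some population that satisfies Condition 2 and has a unique best treatment with gap at least*
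$$c\sqrt{m\{t+\log(s/m)\}/N}.$$

Failure to identify the winner does not by itself prevent accurate estimation of its mean. The next theorem rules that out as well.

**Theorem 3** (Confidence intervals). *For all integers $2\le t\le s$, there is a two-factor model with at most $s$ effects and width at most $t$ for which the following holds. Under any design satisfying Condition 1, there is a number $\Delta\ge c\sqrt{st/N}$ with this property. Consider the populations that satisfy Condition 2 and have a unique best treatment with gap at least $\Delta$. Any interval that covers $\overline Y_{(1)}$ with probability at least $0.95$ on all of them has length at least $\Delta$, with probability at least $3/4$, on one of them.*

For these models and under Condition 4, a constant-factor increase in the gap reduces the attainable length from order at least $\sqrt{st/N}$ to order $\sqrt{s/N}$, by Corollary 1.

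### 5.2 Application: standard working models

**Theorem 4.** *Assume Conditions 1 and 4, and let $K$ be sufficiently large. The critical gaps have the following orders.*

| Working model | Order of $\sqrt N\,\Delta^\star$ |
|---|---|
| All main effects | $\sqrt{\log K}$ |
| Two-factor model of any connected graph of width at most a fixed $t_0$ | $K^{1/2}$ |
| Two-factor model of the $\sqrt K\times\sqrt K$ grid | $K^{3/4}$ |
| All effects of order at most a fixed $D\ge2$ | $K^{(D+1)/2}$ |

*The constants depend only on $t_0$ in the second row and on $D$ in the fourth.*

A family of graphs is *minor-closed* if it is preserved by deleting vertices, deleting edges, and contracting edges. For working models, these operations drop a factor, drop an interaction, and tie two interacting factors together.

**Corollary 2** (Four regimes). *Let $\mathcal G$ be a minor-closed family containing arbitrarily large graphs. Consider the two-factor models of its graphs on $K$ vertices, each under any design satisfying Conditions 1 and 4. As $K\to\infty$, the largest value of $\sqrt N\Delta^\star$ has the following order, with constants depending on $\mathcal G$:*

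1. *$\sqrt{\log K}$, if the connected graphs in $\mathcal G$ have bounded size;*
2. *$K^{1/2}$, if they have unbounded size and $\mathcal G$ omits a planar graph;*
3. *$K^{3/4}$, if $\mathcal G$ contains all planar graphs but not all graphs;*
4. *$K^{3/2}$, if $\mathcal G$ contains all graphs.*

## 6 More discussions

In a full factorial, $K\le\log_2N$, so the factor $\sqrt t$ is at most $\sqrt{\log_2N}$. Our results also cover regular fractions, where $N$ can be polynomial in $K$ and this factor can be a power of $N$.

Bound (4.1) is sharp for the worst model with given parameters and for each model in Theorem 4. We do not claim that it is sharp for every individual model, and we have not optimized constants. We also leave open unequal replication, adaptive designs, and the budget-restricted candidate sets that FS allows.

## 7 Conclusion

Sparsity controls how accurately one treatment can be evaluated. Selecting the best treatments costs a further factor of at most $\sqrt t$ in the gap. In the worst case this factor cannot be removed, even with strong heredity, a known model, and a unique winner.

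## References

Alon, N., Seymour, P., and Thomas, R. (1990). A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3:801–808.

Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. *Quarterly Journal of Economics*, 139:305–358.

Barahona, F. (1982). On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15:3241–3253.

Bercu, B., Delyon, B., and Rio, E. (2015). *Concentration Inequalities for Sums and Martingales*. Springer.

Bertelè, U. and Brioschi, F. (1972). *Nonserial Dynamic Programming*. Academic Press.

Bodlaender, H. L. and Hagerup, T. (1998). Parallel algorithms with optimal speedup for bounded treewidth. *SIAM Journal on Computing*, 27:1725–1746.

Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. (2017). Nearly optimal sampling algorithms for combinatorial pure exploration. *Conference on Learning Theory*.

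Dasgupta, T., Pillai, N. S., and Rubin, D. B. (2015). Causal inference from $2^K$ factorial designs by using potential outcomes. *Journal of the Royal Statistical Society B*, 77:727–753.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23:1001–1018.

FS. *Forward screening in factorial experiments*. Manuscript.

Gallager, R. G. (1963). *Low-Density Parity-Check Codes*. MIT Press.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. (2020). An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *Advances in Neural Information Processing Systems*.

Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. *Journal of the American Statistical Association*, 112:1759–1769.

Mader, W. (1967). Homomorphieeigenschaften und mittlere Kantendichte von Graphen. *Mathematische Annalen*, 174:265–268.

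McColl, W. F. (1981). Planar crossovers. *IEEE Transactions on Computers*, 30:223–225.

Peng, Y. and Yang, Q. (2026). Feedback rounds and query costs in sparse product pure exploration. arXiv:2611.33245.

Robertson, N. and Seymour, P. D. (1986). Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory B*, 41:92–114.

Rosenberg, I. G. (1975). Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle*, 17:71–74.

Shi, L., Wang, J., and Ding, P. (2025). Forward selection and post-selection inference in factorial designs. *Annals of Statistics*, 53.

Soare, M., Lazaric, A., and Munos, R. (2014). Best-arm identification in linear bandits. *Advances in Neural Information Processing Systems*.

van Doornmalen, J., Molina, M., Verdugo, V., and Verschae, J. (2026). Tight $L_\infty$ sample complexity for low-degree and sparse Boolean polynomials. arXiv:2606.17319.

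Wei, W., Zhou, Y., Zheng, Z., and Wang, J. (2022). Inference on the best policies with many covariates. arXiv:2206.11868.

Wen, X., Chen, X., Sun, W. W., and Zhang, Y. (2026). Policy-aware design of large-scale factorial experiments. arXiv:2604.08804.

Zhao, A. and Ding, P. (2022). Regression-based causal inference with factorial experiments: estimands, model specifications and design-based properties. *Biometrika*, 109:799–815.

## A General results on lower bounds

Throughout this appendix we assume Condition 1. For $\mu\in\mathcal V$, generate a population by
$$Y_i(z)=\mu(z)+\{\xi_i(z)-\overline\xi(z)\}/8,\qquad z\in\mathcal D.$$
Here the $\xi_i(z)$ are independent standard normal variables, and $\overline\xi(z)$ is their average over units. Put $Y_i(z)=\mu(z)$ outside $\mathcal D$. Then $\overline Y=\mu$ exactly. Let $P_\mu$ be the law of the observed data, averaged over $\xi$.

**Lemma 3.**

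1. *Condition 2 holds on an event $\mathcal E$ that depends only on $\xi$ and has probability at least $0.998$.*
2. *If $\mu$ and $\mu'$ have coefficient vectors $\tau$ and $\tau'$, then $\mathrm{KL}(P_\mu\|P_{\mu'})\le64N\|\tau-\tau'\|_2^2$.*
3. *Under $P_\mu$, the errors of the least squares coefficients are independent centered normal variables with variance $(1-1/Q)/(64N)$.*

*Proof.* Let $\mathcal E$ be the event that $N^{-1}\sum_i\xi_i(z)^4\le256$ for all $z\in\mathcal D$. The fourth power of a standard normal variable has mean $3$ and variance $96$. By Chebyshev's inequality,
$$\mathbb P(\mathcal E^c)\le\frac{96Q}{253^2N}<0.002.$$
Centering at most doubles the $L^4$ norm, which proves part 1.

Given the assignment, the arms are independent. The outcomes in arm $z$ are normal with mean $\mu(z)\mathbf 1$ and covariance $(I_r-\mathbf 1\mathbf 1^\top/N)/64$. The divergence is therefore
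$$\frac{32r}{1-1/Q}\sum_{z\in\mathcal D}\{\mu(z)-\mu'(z)\}^2.$$
Orthogonality and $Q\ge2$ give part 2. Each arm mean has variance $(1/r-1/N)/64$, so orthogonality also gives part 3. $\square$

**Definition 1.** The model $\mathbb M$ *carries a $(k,w,\delta)$-code* if there is a nonnegative $H\in\mathcal V$ whose zero set $\mathcal Z$ has two properties.

- For some set $\mathcal J$ of $k\ge1$ factors whose main effects are in $\mathbb M$, the map $z\mapsto z_{\mathcal J}$ is a bijection from $\mathcal Z$ to $\{-1,1\}^{\mathcal J}$.
- For some $\mathbb M'\subset\mathbb M$ of size $w$, any two members of $\mathcal Z$ differ in at least $\delta w$ of the signs $g_{\mathcal K}$, $\mathcal K\in\mathbb M'$.

**Theorem 5.** *Suppose that $\mathbb M$ carries a $(k,w,\delta)$-code with $\delta>0$. Put $\Delta=(\delta/80)\sqrt{kw/N}$. Consider the populations that satisfy Condition 2 and have a unique best treatment with gap at least $\Delta$.*

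1. *Every selection procedure fails with probability at least $0.4$ on one of them.*
2. *Every interval for $\overline Y_{(1)}$ with coverage at least $0.95$ on all of them has length at least $\Delta$, with probability at least $3/4$, on one of them.*

*Proof.* Relabel so that $\mathcal J=[k]$. Put $\lambda=\sqrt{k/(Nw)}/80$, so that $\Delta=\lambda\delta w$. For $x\in\mathcal Z$ and $h\in\mathcal V$, define
$$\mu_x(z)=h(z)+\lambda\sum_{\mathcal K\in\mathbb M'}g_{\mathcal K}(x)g_{\mathcal K}(z).$$
Changing $h$ adds a known number to each observed outcome. It therefore changes no divergence between mixtures of the laws $P_{\mu_x}$, and we may choose $h$ last.

**One factor is hard to learn.** Let $x$ be uniform on $\mathcal Z$. By Lemma 3, its mutual information with the data satisfies
$$I(x;\text{data})\le\max_x\mathrm{KL}(P_{\mu_x}\|P_h)\le64N\lambda^2w=k/100.$$
By the chain rule, there are $j\le k$ and $a\in\{-1,1\}^{j-1}$ with
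$$I(x_j;\text{data}\mid x_{[j-1]}=a)\le1/100.$$
Given $x_{[j-1]}=a$, the sign $x_j$ is uniform. Let $P_+$ and $P_-$ be the laws of the data given this prefix and $x_j=\pm1$. Pinsker's inequality, applied to each of them and their average, gives $\mathrm{TV}(P_+,P_-)^2/2\le1/100$. After conditioning both priors on $\mathcal E$, the total variation distance is at most $\sqrt{0.02}+0.004<0.15$.

**That factor determines the best mean.** Take
$$h(z)=-\Lambda\Big\{H(z)+\sum_{i<j}(1-a_iz_i)\Big\}+\frac\Delta2z_j.$$
Let $x\in\mathcal Z$ have prefix $a$. Any other $z\in\mathcal Z$ with prefix $a$ satisfies
$$\mu_x(x)-\mu_x(z)\ge2\lambda\delta w-\Delta=\Delta.$$
For every remaining $z$, the expression in braces is positive, so the difference is also at least $\Delta$ once $\Lambda$ is large. Thus $x$ is the unique best treatment, and its mean is $\lambda w+\Delta x_j/2$.

A selection procedure yields a test of $x_j$, whose average error is at least $(1-0.15)/2>0.4$. This proves part 1. Under the prior with $x_j=1$, a valid interval covers $\lambda w+\Delta/2$ with probability at least $0.95$. It covers $\lambda w-\Delta/2$ with probability at least $0.95-0.15$. It therefore covers both with probability at least $0.75$, which proves part 2. $\square$

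## B Technical proofs

### B.1 Preliminaries

We use Bernstein's inequality for permutations in the following form (Bercu et al., 2015, Theorem 4.3).

**Lemma 4.** *Let $(a_{ji})$ be an $n\times n$ array with $|a_{ji}|\le a_\infty$, and put $v=n^{-1}\sum_{j,i}a_{ji}^2$. For a uniform permutation $\pi$, let $S=\sum_ja_{j\pi(j)}$. Then, for every $\theta>0$,*
$$\mathbb P\{|S-\mathbb ES|>C(\sqrt{v\theta}+a_\infty\theta)\}\le4e^{-\theta}.$$

*Proof of Lemma 1.* We first show that, for any family of cliques of $G$, there is a bag $X$ such that each component of $G-X$ meets at most half of the family.

Every clique lies in some bag; assign it to one such bag. Choose a weighted centroid of the tree, so that each branch at that node receives at most half of the cliques. Let $X$ be its bag. A vertex outside $X$ occurs in only one branch, and adjacent vertices outside $X$ occur in the same branch. All cliques meeting a given component of $G-X$ were therefore assigned to one branch.

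For a region $U$, apply this fact to $\mathbb M_U$ and to the singletons of $\partial U$. Call the resulting bags $X^1$ and $X^2$, and put $X_U=(X^1\cup X^2)\cap U$.

Each child $U'$ lies in one component of $G-X^1$, so $|\mathbb M_{U'}|\le|\mathbb M_U|/2$. In particular, $X_U$ is nonempty. A vertex of $\partial U'$ outside $X^1\cup X^2$ belongs both to $\partial U$ and to the component of $G-X^2$ containing $U'$. Hence
$$|\partial U'|\le2t+|\partial U|/2.$$
The initial regions have empty boundary, so induction gives $|\partial U'|\le4t$. $\square$

*Proof of Lemma 2.* Let $r'$ be the largest power of two not exceeding $r$, and retain $r'$ slots per arm. The retained slots can be identified with an elementary abelian $2$-group $\Gamma$ of order $Qr'>N/2$. Up to sign, the $s+1$ terms of the model are distinct characters of $\Gamma$. Let $E$ be the set of their pairwise products, including the trivial character.

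Choose a power of two $L$ with $4(\ell_{\max}+1)^2\le L<8(\ell_{\max}+1)^2$. Since $(\ell_{\max}+1)^2\le2(2^{\ell_{\max}}+1)\le2(s+1)$, we have
$$L|E|\le16(s+1)^3\le N<2|\Gamma|.$$
Suppose that a group $W$ of characters meets $E$ only trivially and has order at most $L/2$. Then some character lies outside $WE$. Adjoining it doubles $W$ and keeps the intersection trivial. Starting from the trivial group, we obtain such a $W$ of order $L$.

The annihilator of $W$ has $L$ cosets in $\Gamma$, and the model terms are orthogonal on each coset. Give $B_\ell$ exactly $\lfloor L/\{4(\ell+1)^2\}\rfloor$ cosets. This number is at least $L/\{8(\ell+1)^2\}$, and the total is less than $L/2$. $\square$

### B.2 Proof of Theorem 1 and Corollary 1

For a setting $y$ of $U$ and a setting $b$ of $\partial U$, write
$$V_U(b,y)=\sum_{\mathcal K\in\mathbb M_U}\tau_{\mathcal K}g_{\mathcal K}(b,y).$$
Put $T=t+\log(s/m)\ge1$.

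**Step 1: all computed scores are accurate.** We show that, with probability at least $1-\alpha$, every score is within $\rho/2$ of $V_U(b,y(x))$.

Distinct regions of the same level are not nested. They are therefore disjoint and nonadjacent, and their sets of effects are disjoint. At level $\ell$, each such set has size in $(m2^{-\ell-1},m2^{-\ell}]$. The algorithm thus computes at most $2^{6t+\ell+1}s/m$ scores at that level.

Let $\pi(j)$ be the unit in slot $j$. Consider one score at level $\ell$, and put $w=|\mathbb M_U|$. By Lemma 2, its error is
$$\frac1{N_\ell}\sum_{j\in B_\ell}p(z^j)e_{\pi(j)}(z^j),\qquad p=\sum_{\mathcal K\in\mathbb M_U}g_{\mathcal K}(b,y(x))\,g_{\mathcal K}.\tag{B.1}$$
Here $|p|\le w$ and $N_\ell^{-1}\sum_{j\in B_\ell}p(z^j)^2=w$. The function $p$ depends only on the assignments in batches of level greater than $\ell$.

Let $R=(3N/\alpha)^{1/4}$ and $e'=e\,\mathbf 1\{|e|\le R\}$. The probability that truncation changes any observed deviation is at most $N/R^4=\alpha/3$. It remains to control (B.1) with $e'$ in place of $e$.

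Condition on the assignments in the batches of level greater than $\ell$. The remaining units form a set $I_\ell$ of size at least $N/2$, and they are uniformly permuted among the remaining slots. Define
$$d_\ell^2=\frac1{N_\ell}\sum_{j\in B_\ell}\Big\{\frac1{|I_\ell|}\sum_{i\in I_\ell}e_i'(z^j)\Big\}^2.$$
By the Cauchy–Schwarz inequality, the conditional mean of the truncated error has magnitude at most $\sqrt w\,d_\ell$, whatever $p$ is.

The population mean of $e'(z)$ has magnitude at most $R^{-3}$, and $I_\ell$ is a simple random sample. Hence
$$\mathbb Ed_\ell^2\le R^{-6}+2/N\le3/N.$$
By Markov's inequality, with probability at least $1-\alpha/3$ we have $d_\ell\le(\ell+1)\sqrt{18/(\alpha N)}$ for every $\ell$. Since $w\le m2^{-\ell}$, all conditional means then have magnitude at most $C_\alpha\sqrt{m/N}$.

Now apply Lemma 4 conditionally, using zero rows for the remaining slots outside $B_\ell$. We have $v\le2w/N_\ell$ and may take $a_\infty=wR/N_\ell$. Set $\theta_\ell=C_\alpha(\ell+1)T$, with a constant large enough that
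$$\sum_{\ell\ge0}4\cdot2^{6t+\ell+1}(s/m)e^{-\theta_\ell}\le\alpha/3.$$
Outside an event of probability $\alpha/3$, every truncated error at every level $\ell$ differs from its conditional mean by at most
$$C_\alpha\Big\{\sqrt{2^{-\ell}(\ell+1)^3\,\frac{mT}N}+2^{-\ell}(\ell+1)^3\,\frac{mT}{N^{3/4}}\Big\}.$$
The sequence $2^{-\ell}(\ell+1)^3$ is bounded, and Condition 4 gives $mT\le2st\le\sqrt N$. Both terms are therefore at most $C_\alpha\sqrt{mT/N}$. This proves the claim, and we work on this event from now on.

**Step 2: best treatments can be spliced.** Suppose that $z,z'\in\mathcal T_1$ agree on $\partial U$. Exchanging their settings on $U$ preserves the sum of their two means. Neither new mean exceeds $\overline Y_{(1)}$, so each is at least $\overline Y_{(1)}-2\epsilon$. The assumption on $\eta$ implies $\Delta>2\epsilon$. By Condition 3, both new treatments belong to $\mathcal T_1$.

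Call a partial setting *good* if it extends to a member of $\mathcal T_1$. Let $b$ be a good setting of $\partial U$, and fix an extension $z\in\mathcal T_1$. By splicing, $(b,y)$ is good exactly when replacing $z_U$ by $y$ gives a member of $\mathcal T_1$. The mean of that treatment is $V_U(b,y)$ plus a constant independent of $y$. So there is a number $v_b$ such that
$$
\begin{aligned}
v_b-\epsilon\le V_U(b,y)&\le v_b&&\text{if }(b,y)\text{ is good},\\
V_U(b,y)&\le v_b-\Delta&&\text{otherwise}.
\end{aligned}\tag{B.2}
$$

**Step 3: decisions at good boundaries are correct.** We claim that, for every region $U$ and every good $b$,
$$A(U,b)=\{x:(b,x)\text{ is good}\},$$
and the stored representative, together with $b$, is good. We use induction from children to parents.

Suppose that $(b,x)$ is good. Then the boundary setting of each child is good, and by induction so is its representative. Splice these representatives one at a time into an extension of $(b,x)$ in $\mathcal T_1$. The children's boundaries lie in $X_U\cup\partial U$ and are unchanged by this process. Hence $(b,y(x))$ is good. If instead $(b,x)$ is not good, then no extension of it is good.

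At least one $(b,x)$ is good. By Step 1 and (B.2), each good choice scores within $\epsilon+\rho\le\eta$ of the maximum. Each other choice scores at least $\Delta-\epsilon-\rho>\eta$ below the maximum. The claim follows.

**Step 4: the output is $\mathcal T_1$.** Step 3 gives $\mathcal T_1\subset\widehat{\mathcal T}_1$.

Conversely, let $z\in\widehat{\mathcal T}_1$. Start with any $z'\in\mathcal T_1$, and visit the regions with parents before children. We maintain that $z'\in\mathcal T_1$ and that $z'$ agrees with $z$ on every separator already visited.

When $U$ is reached, $\partial U$ lies in the separators of its ancestors. So $z_{\partial U}=z'_{\partial U}$ is good. By Step 3, some $z''\in\mathcal T_1$ agrees with $z$ on $\partial U\cup X_U$. Replace $z'_U$ by $z''_U$. By Step 2, the result is in $\mathcal T_1$, and no earlier separator has changed.

At the end, $z'$ and $z$ agree on every factor that appears in $\mathbb M$. Thus $z\in\mathcal T_1$, which proves the theorem. Taking $\alpha=1/3$, $\epsilon=0$ and $\eta=\rho$ gives (4.1). $\square$

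*Proof of Corollary 1.* Let $\overline g_{\mathcal K}$ be the average of $g_{\mathcal K}$ over $\mathcal T_1$, and let $\widehat Y(z)$ be the sample mean in arm $z$. When $\widehat{\mathcal T}_1=\mathcal T_1$, the estimator equals
$$\sum_{z\in\mathcal D}f(z)\widehat Y(z),\qquad f=Q^{-1}\sum_{\mathcal K\in\mathbb M\cup\{\varnothing\}}\overline g_{\mathcal K}\,g_{\mathcal K}.$$
The expectation of this linear statistic is within $\epsilon$ of $\overline Y_{(1)}$. By Neyman's formula (Li and Ding, 2017), its variance is at most $r^{-1}\sum_zf(z)^2S(z,z)$, where $S(z,z)=(N-1)^{-1}\sum_ie_i(z)^2\le2$. Orthogonality bounds this by $2(s+1)/N$. Chebyshev's inequality completes the proof. $\square$

### B.3 Proof of Proposition 1

Use the random population of Appendix A, with $\mu$ given by (3.1). By Lemma 3, the coefficient errors $\zeta_{\mathcal K}$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma\ge1/\sqrt{128N}$. Thus $\Delta\le(K-1)\sigma$.

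The fitted value of the best treatment is $\Delta+O_{\mathbb P}(\sigma\sqrt K)$. The largest fitted value with $z_1=-1$ is
$$\zeta_\varnothing-\zeta_{\{1\}}+\sum_{k=2}^K|\zeta_{\{k\}}-\zeta_{\{1,k\}}|=\{2/\sqrt\pi+o_{\mathbb P}(1)\}(K-1)\sigma.$$
Since $2/\sqrt\pi>1$, the second value is larger with probability tending to one. This remains true conditionally on $\mathcal E$. Averaging over $\xi$ then yields deterministic populations with the stated property. $\square$

### B.4 Proof of Theorems 2 and 3

We use three constructions. A factor can be *pinned* to either level by adding $u_k$ or $1-u_k$ to the penalty.

**Construction 1: a connected graph.** For a connected graph on $a$ vertices, take $H=\sum_{\{i,j\}\text{ an edge}}(1-z_iz_j)$. Its zeros are the two constant vectors. With $\mathbb M'$ the set of main effects, the model carries a $(1,a,1)$-code.

**Construction 2: sparse parity checks.** Gallager (1963) proved that there is a $\delta>0$ with the following property. For every sufficiently large multiple $n$ of $6$, some binary linear code of length $n$ and minimum distance at least $\delta n$ is defined by $n/2$ parity checks on six bits each. Its dimension $k$ is at least $n/2$.

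Enforce each check by (3.2), using two new factors. The resulting *core* has $2n$ factors and at most $2n+28(n/2)=16n$ effects. The zeros of the total penalty correspond bijectively to the codewords. An information set of the linear code serves as $\mathcal J$.

Suppose that $t$ exceeds a sufficiently large absolute constant. Let $n$ be the largest multiple of $6$ with $32n\le t$. Attach $\lfloor m/(4n)\rfloor$ new leaves to each code bit, and add the penalty $1-z_iz_j$ for each new edge.

The model has at most $t/2+m/2\le m$ effects, and its width is at most $2n\le t$. Let $\mathbb M'$ consist of the main effects of the leaves. The model then carries a $(k,w,\delta)$-code with $k\ge ct$ and $w\ge m/8$.

For smaller $t$, use Construction 1 with a path on $\lceil m/2\rceil$ vertices. In both cases Theorem 5 applies with
$$\Delta\ge c\sqrt{mt/N}.\tag{B.3}$$
Taking $m=s$ proves Theorem 3.

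**Construction 3: many components.** Take $J\ge7$ disjoint paths with $a$ vertices each, and let $H$ be the sum of their penalties from Construction 1. Let $x^0$ be the all-ones treatment. Obtain $x^j$ from $x^0$ by reversing every factor on path $j$. Put
$$\mu_j(z)=-\Lambda H(z)+\lambda\sum_ix_i^jz_i,\qquad\lambda^2=\frac{\log(J+1)}{1024Na}.$$
For large $\Lambda$, the unique best treatment under $\mu_j$ is $x^j$, with gap
$$2\lambda a=\frac1{16}\sqrt{\frac{a\log(J+1)}N}.\tag{B.4}$$
By Lemma 3,
$$\mathrm{KL}(P_{\mu_j}\|P_{\mu_0})\le256N\lambda^2a=\tfrac14\log(J+1).$$
Fano's inequality bounds the average probability of identifying $j\in\{0,\dots,J\}$ by
$$\frac14+\frac{\log2}{\log(J+1)}\le\frac7{12}.$$
After conditioning on $\mathcal E$, this probability is still below $0.6$.

To prove Theorem 2, use (B.3) when $t\ge\log(s/m)$. Otherwise $s/m>e^2>7$, and we use (B.4) with $J=\lfloor s/m\rfloor$ and $a=\lceil m/2\rceil$. Each path then has $2a-1\le m$ effects and width at most $2$. $\square$

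### B.5 Proof of Theorem 4

All four upper bounds follow from (4.1).

- For main effects, $m=t=1$ and $s=K$.
- A graph of width at most $t_0$ has at most $t_0K$ edges.
- The grid has $s\le3K$ and $t\le\sqrt K+1$.
- The model of order $D$ has $s\le DK^D$ and $t=K$.

The first lower bound is (B.4) with $a=1$ and $J=K$. The second follows from Construction 1 and Theorem 5.

**All effects up to order $D$.** Place the core of Construction 2 on $2n$ factors, where $n$ is the largest multiple of $6$ with $2n\le K/2$. Pin all other factors to $+1$. Let $\mathbb M'$ contain every effect formed by one code bit and $D-1$ pinned factors. This gives a $(k,w,\delta)$-code with $k\ge cK$ and $w\ge c_DK^D$. Theorem 5 gives the lower bound.

**The grid.** Let $q=\sqrt K$. We construct a code with $k\asymp q$ and $w\asymp q^2$ in four steps.

*A planar exclusive-or gate.* For binary $a,b,d$, the quadratic
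$$P(a,b,d)=ab-2(a+b)(1-d)+3(1-d)$$
is nonnegative and vanishes exactly when $d=1-ab$. Therefore
$$P(a,b,v_1)+P(a,v_1,v_2)+P(b,v_1,v_3)+P(v_2,v_3,d)$$
has exactly one zero for each $(a,b)$, and $d=a\oplus b$ at that zero.

Its interaction graph is a wheel with hub $v_1$ and rim $a,b,v_3,v_2$, together with a vertex $d$ joined to $v_2$ and $v_3$. This graph is planar with $a,b,d$ on the outer face. It can thus be drawn inside any triangle with corners $a,b,d$.

*Two planar tiles.* Place terminals $\mathsf W,\mathsf N,\mathsf E,\mathsf S$ at the midpoints of the sides of a square.

- The tile of type $1$ imposes $\mathsf S=\mathsf W\oplus\mathsf N$ and $\mathsf E=\mathsf N\oplus\mathsf S$.
- The tile of type $0$ has a central vertex $\mathsf C$. It imposes $\mathsf C=\mathsf W\oplus\mathsf N$, $\mathsf E=\mathsf N\oplus\mathsf C$ and $\mathsf S=\mathsf W\oplus\mathsf C$.

In each tile the gates occupy triangles with disjoint interiors, so the tile is planar. A tile of type $a$ has a unique zero for each $(\mathsf W,\mathsf N)$. At that zero, $\mathsf E=\mathsf W$ and $\mathsf S=\mathsf N\oplus a\mathsf W$.

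Thicken these two fixed drawings and overlay a sufficiently fine grid. For an absolute odd integer $\beta$, this realizes each tile as a minor of the $\beta\times\beta$ grid. That is, its vertices become disjoint connected *branch sets*, and each of its edges becomes a grid edge between the corresponding sets. The branch set of each terminal contains the middle grid vertex of its side.

*An encoder.* Put $n=\lfloor q/\beta\rfloor$ and $k=\lfloor n/2\rfloor$. By the Gilbert–Varshamov bound, for large $n$ there is a binary $k\times n$ matrix $F$ of rank $k$ whose row space has minimum distance at least $n/10$.

Arrange $k\times n$ tiles in the upper left corner of the grid, with type $F_{ij}$ in position $(i,j)$. Merge the branch sets of facing terminals, which are adjacent. Pin the north terminals of the first row to $0$. The west terminals of the first column are then $k$ free bits $u$, which determine all other variables of the array. The south terminals of the last row form the codeword $uF$.

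*Amplification.* Extend the branch set of each output bit straight down through the remaining $q-\beta k\ge q/2$ rows. Transfer each term of the penalty to a corresponding grid vertex or edge. Add a large multiple of $1-z_iz_j$ for every edge inside a branch set, and pin all unused vertices.

If the multiple is large enough, the total penalty is nonnegative, and its zeros correspond bijectively to the inputs $u$. Let $\mathcal J$ contain one vertex from each input branch set. Let $\mathbb M'$ consist of the main effects of the vertices in the $n$ downward extensions. The grid model then carries a $(k,\,n(q-\beta k),\,1/10)$-code. By Theorem 5,
$$\sqrt N\,\Delta^\star\ge cq^{3/2}=cK^{3/4}.\qquad\square$$

### B.6 Proof of Corollary 2

We use three results on graph minors.

- Graphs excluding a fixed planar minor have bounded treewidth (Robertson and Seymour, 1986).
- Graphs on $K$ vertices excluding any fixed minor have $O(K)$ edges (Mader, 1967).
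- These graphs also have treewidth $O(\sqrt K)$ (Alon et al., 1990).

In case 1, $m$ and $t$ are bounded and $s=O(K)$. In case 2, $t$ is bounded and $s=O(K)$. In case 3, $t=O(\sqrt K)$ and $s=O(K)$. In case 4, $t\le K$ and $s\le K^2$. The four upper bounds follow from (4.1).

For the lower bounds, the family contains, respectively:

1. the edgeless graph on $K$ vertices;
2. a connected graph on $K$ vertices;
3. the grid of side $\lfloor\sqrt K\rfloor$, together with isolated vertices, which we pin;
4. the complete graph on $K$ vertices.

The constructions in the proof of Theorem 4 apply to these graphs. $\square$
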